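\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A Short Consistency Proof for the Fractional Marginal Pseudo-likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short and elementary proof of the theorem of Lepp\"a-aho, Pensar, Roos and Corander that the fractional marginal pseudo-likelihood consistently selects the Markov blankets of a Gaussian graphical model. The usual proofs of such results study the regression of a variable on a candidate blanket, and treat overestimation and underestimation with different tools. We look instead at the nodes that the candidate leaves out. Its fit is an explicit function of one quadratic form in the corresponding entries of the sample precision matrix, and the theorem can be read from this form. No sampling distribution, exact or asymptotic, is needed, and the only probabilistic estimate is Chebyshev's inequality. The same argument covers standardized and non-Gaussian data.
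\end{abstract}

\section{Introduction}
\subsection{Consistent learning of Markov blankets}
The graph of a Gaussian graphical model can be learned one node at a time, by scoring the possible Markov blankets of each node. \citet{FMPL} constructed a score for this purpose, the fractional marginal pseudo-likelihood, which has no tuning parameters and applies to non-decomposable graphs. Their main result, Theorem 2 of that paper, says that the blanket with the highest score is the true one with probability tending to one. The score has since been used for large-scale posterior sampling by \citet{MOHAMMADI}.

The original proof has two separate parts. Redundant nodes are excluded by means of the asymptotic chi-squared distribution of the deviance. Missing nodes are excluded by passing to partial variances and proving a strict inequality between them. A candidate with both faults is then compared with the truth through an intermediate set. Another route is to reduce the score to the Bayesian information criterion (BIC), whose consistency is classical for normal regression \citep{NISHII} and for exponential families \citep{HAUGHTON}. This moves the work into the theorem cited. For a wide class of Bayes factors in regression, \citet{CASELLA} carry out that work using central and noncentral beta distributions for ratios of residual sums of squares.

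Our starting point is that the true blanket is defined by the zeros in one column of the precision matrix, so the score should be written in terms of the same column of the sample precision matrix. The identity that does this is the standard formula for a partitioned inverse, long familiar in graphical modelling \citep{WHITTAKER}. The closest earlier idea known to us is that of \citet{WANG}, who approximate a loss function by a quadratic form built from the unrestricted estimator and base a consistent BIC-type criterion on it. Here a quadratic form of this kind is already present in the score, and there is no approximation of the fit to justify. The observation that root-$n$ consistency of the sample covariance matrix suffices for BIC is not new either; see, for instance, \citet{REALE}. Our contribution is the short and complete proof obtained by combining these ideas.

We fix the notation below and recall the score in Section 2. In Section 3 we state the theorem and derive it from two elementary lemmas, which are verified in the Appendix. Section 4 compares the argument with the earlier ones.

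\subsection{Notations and preliminaries}
Let $V=\{1,\ldots,p\}$ with $p$ fixed. For a $p\times p$ matrix $\bm{K}$ and sets $A,B\subseteq V$, the submatrix with rows $A$ and columns $B$ is $\bm{K}_{AB}$, and $\bm{K}_A=\bm{K}_{AA}$. Vertical bars denote the size of a set or the determinant of a matrix. The empty matrix has determinant $1$.

Let $\bm{\Omega}^*$ be symmetric and positive definite, and put $\bm{\Sigma}^*=(\bm{\Omega}^*)^{-1}$. Under $N_p(\bm{0},\bm{\Sigma}^*)$, variables $i$ and $j$ are conditionally independent given all the others exactly when $\Omega^*_{ij}=0$ \citep[Proposition 5.2]{LAURITZEN}. Hence the Markov blanket of $j$, that is, its set of neighbours in the conditional independence graph $G^*$, is
\begin{equation}\label{blanket}
mb^*(j)=\{i\neq j : \Omega^*_{ij}\neq 0\}.
\end{equation}

The data form an $n\times p$ matrix $\bm{X}$ with independent $N_p(\bm{0},\bm{\Sigma}^*)$ rows. We take $n>p$, so that $\bm{S}=\bm{X}^T\bm{X}$ is almost surely positive definite. The sample covariance and sample precision matrices are
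$$
\bm{C}=\bm{S}/n \qquad\text{and}\qquad \bm{K}=\bm{C}^{-1}.
$$
All limits are taken as $n\to\infty$, and the symbols $O_p$ and $o$ apply to matrices entry by entry.

\section{Fractional Scoring of Markov Blankets}
The score of \citet{FMPL} combines the marginal pseudo-likelihood of \citet{PENSAR} with the fractional Bayes factors of \citet{OHAGAN}, as computed for Gaussian directed graphs by \citet{CONSONNI}. Only its closed form matters here. For a node $j$ and a candidate blanket $A\subseteq V\setminus\{j\}$ of size $k$, the local score is
\begin{equation}\label{score}
p(\bm{X}_j\mid\bm{X}_A)=\pi^{-\frac{n-1}{2}}\,
\frac{\Gamma\left(\frac{n+k}{2}\right)}{\Gamma\left(\frac{k+1}{2}\right)}\,
n^{-\frac{2k+1}{2}}
\left(\frac{|\bm{S}_A|}{|\bm{S}_{A\cup\{j\}}|}\right)^{\frac{n-1}{2}}.
\end{equation}
An undirected graph $G$ with blankets $mb(1),\ldots,mb(p)$ receives the score
$$
\hat p(\bm{X}\mid G)=\prod_{j=1}^p p(\bm{X}_j\mid\bm{X}_{mb(j)}).
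$$

\section{Structure Learning Through the Sample Precision Matrix}
\subsection{Consistency of the Score}
We prove the following statement, which is Theorem 2 of \citet{FMPL}.

\begin{theorem}\label{main}
Let the rows of $\bm{X}$ be $n$ independent draws from $N_p(\bm{0},(\bm{\Omega}^*)^{-1})$, and let $j\in V$. With probability tending to $1$, the set $mb^*(j)$ is the unique maximizer of $p(\bm{X}_j\mid\bm{X}_A)$ over all $A\subseteq V\setminus\{j\}$.
\end{theorem}

Fix $j$ and write $M=mb^*(j)$. For a candidate $A$, let $B=V\setminus(A\cup\{j\})$ be the set of nodes it leaves out, and define
\begin{equation}\label{q}
q_A=\frac{\bm{K}_{jB}\,(\bm{K}_B)^{-1}\,\bm{K}_{Bj}}{K_{jj}},
\end{equation}
with $q_A=0$ if $B$ is empty. This is a positive definite quadratic form in $\bm{K}_{Bj}$, the estimate of those precision entries which the candidate declares to be zero. The first lemma is deterministic, and the second does not involve the score.

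\begin{lemma}\label{form}
Form of the score. For every candidate $A$ we have $0\le q_A<1$ and
$$
-2\log p(\bm{X}_j\mid\bm{X}_A)=z_n+|A|\log n-(n-1)\log(1-q_A)+O(1),
$$
where $z_n$ does not depend on $A$ and the remainder does not depend on the data.
\end{lemma}

\begin{lemma}\label{rate}
Rate of convergence. $\bm{K}=\bm{\Omega}^*+O_p(n^{-1/2})$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}]
By (\ref{blanket}), the vector $\bm{\Omega}^*_{Bj}$ vanishes exactly when $A\supseteq M$. By Lemma \ref{rate}, $\bm{K}_{Bj}=\bm{\Omega}^*_{Bj}+O_p(n^{-1/2})$, and the matrix $(\bm{K}_B)^{-1}/K_{jj}$ of the form (\ref{q}) converges in probability to the positive definite matrix $(\bm{\Omega}^*_B)^{-1}/\Omega^*_{jj}$. Thus $q_A=O_p(1/n)$ if $A\supseteq M$, and otherwise $q_A$ converges in probability to a positive constant.

The quantity $-\log(1-q)$ is at least $q$ on $[0,1)$ and at most $2q$ on $[0,1/2]$. Therefore Lemma \ref{form} gives, in probability,
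\begin{equation}\label{limit}
\frac{-2\log p(\bm{X}_j\mid\bm{X}_A)-z_n}{\log n}\ \longrightarrow\
\begin{cases}
|A| & \text{if } A\supseteq M,\\
+\infty & \text{otherwise.}
\end{cases}
\end{equation}
The limit is $|M|$ for $A=M$ and at least $|M|+1$ for every other candidate. As there are finitely many candidates, $M$ is the unique minimizer of the left side, and so the unique maximizer of the score, with probability tending to $1$.
\end{proof}

As in \citet{FMPL}, the result passes from blankets to graphs.

\begin{corollary}
With probability tending to $1$, the graph $G^*$ is the unique maximizer of $\hat p(\bm{X}\mid G)$ over all undirected graphs on $V$.
\end{corollary}
\begin{proof}
With probability tending to $1$, the conclusion of Theorem \ref{main} holds at all $p$ nodes. Then $G^*$ maximizes each of the positive factors of $\hat p(\bm{X}\mid G)$, and any other graph makes at least one of them strictly smaller.
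\end{proof}

\subsection{Priors and Other Covariance Estimates}
The distribution of the data entered the argument only through Lemma \ref{rate}, and a slightly slower rate would have been enough. This gives the following extension, which is not needed for Theorem \ref{main}.

\begin{corollary}\label{general}
In (\ref{score}), let $\bm{S}=n\bm{C}$ for any symmetric estimate $\bm{C}$, and multiply the score by any fixed positive prior weight $p(A)$. Define $mb^*(j)$ by (\ref{blanket}). If
\begin{equation}\label{condition}
\bm{C}-\bm{\Sigma}^*=o\left(\sqrt{(\log n)/n}\right)
\end{equation}
in probability, then $mb^*(j)$ is the unique maximizer with probability tending to $1$. If (\ref{condition}) holds almost surely, then almost surely it is the unique maximizer for all large $n$.
\end{corollary}
\begin{proof}
Read all limits in the assumed mode of convergence. Since $\bm{C}\to\bm{\Sigma}^*$, we may restrict attention to positive definite $\bm{C}$. Lemma \ref{form} holds for any such matrix, and the prior only changes its bounded remainder. The identity (\ref{inverse}) in the Appendix transfers the rate (\ref{condition}) to $\bm{K}-\bm{\Omega}^*$. Hence $q_A=o((\log n)/n)$ for $A\supseteq M$, while $q_A$ has a positive limit otherwise. Again (\ref{limit}) follows.
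\end{proof}

By the law of the iterated logarithm, an average of $n$ independent and identically distributed variables of finite variance is almost surely within $O(\sqrt{(\log\log n)/n})$ of its mean \citep{HARTMAN}. Applying this to the entries of $\bm{X}^T\bm{X}/n$ gives almost sure consistency for samples from any distribution with mean zero, covariance $\bm{\Sigma}^*$ and finite fourth moments. This use of the iterated logarithm in model selection goes back to \citet{HANNAN}. Without normality, the target (\ref{blanket}) describes partial correlations rather than conditional dependence.

Corollary \ref{general} also covers centred and standardized data, as used in the experiments of \citet{FMPL}. The sample correlation matrix is a smooth function of the first two sample moments, so it is within $O_p(n^{-1/2})$ of the true correlation matrix, whose inverse has the same zeros as $\bm{\Omega}^*$.

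\section{Discussion}
We have proved the consistency of the fractional marginal pseudo-likelihood under its original assumptions. The ingredients are one partitioned inverse, a bound on a ratio of gamma functions and Chebyshev's inequality. The limit law of the deviance, the decomposition of explained variance and the intermediate comparison set of the original proof are not used.

The most economical alternative known to us is the usual regression argument for BIC, which needs the same estimate of the gamma functions. It then has to set up the conditional linear model of variable $j$ and identify the determinant ratios as residual sums of squares. After that it bounds the differences of these sums for supersets of the true blanket by a projection or chi-squared calculation, and shows separately that every other candidate has a strictly larger limiting residual variance. Formula (\ref{q}) replaces all four steps, because it displays the entries whose vanishing defines the blanket. What remains of overestimation is that the square of an $O_p(n^{-1/2})$ quantity is $O_p(1/n)$. What remains of underestimation is that a positive definite form is positive at a non-zero vector.

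Like the original theorem, our result concerns a fixed dimension. The proof inverts the whole sample covariance matrix, so a regime in which $p$ grows beyond $n$ would call for a different argument.

\begin{thebibliography}{}

\bibitem[Casella et~al., 2009]{CASELLA}
Casella, G., Gir\'on, F.~J., Mart\'inez, M.~L., and Moreno, E. (2009).
\newblock Consistency of {B}ayesian procedures for variable selection.
\newblock {\em The Annals of Statistics}, 37(3):1207--1228.

\bibitem[Consonni and La~Rocca, 2012]{CONSONNI}
Consonni, G. and La~Rocca, L. (2012).
\newblock Objective {B}ayes factors for {G}aussian directed acyclic graphical models.
\newblock {\em Scandinavian Journal of Statistics}, 39(4):743--756.

\bibitem[Hannan and Quinn, 1979]{HANNAN}
Hannan, E.~J. and Quinn, B.~G. (1979).
\newblock The determination of the order of an autoregression.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 41(2):190--195.

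\bibitem[Hartman and Wintner, 1941]{HARTMAN}
Hartman, P. and Wintner, A. (1941).
\newblock On the law of the iterated logarithm.
\newblock {\em American Journal of Mathematics}, 63(1):169--176.

\bibitem[Haughton, 1988]{HAUGHTON}
Haughton, D. M.~A. (1988).
\newblock On the choice of a model to fit data from an exponential family.
\newblock {\em The Annals of Statistics}, 16(1):342--355.

\bibitem[Lauritzen, 1996]{LAURITZEN}
Lauritzen, S. (1996).
\newblock {\em Graphical Models}.
\newblock Clarendon Press.

\bibitem[Lepp{\"a}-aho et~al., 2016]{FMPL}
Lepp{\"a}-aho, J., Pensar, J., Roos, T., and Corander, J. (2016).
\newblock Learning {G}aussian graphical models with fractional marginal pseudo-likelihood.
\newblock {\em arXiv:1602.07863}.

\bibitem[Mohammadi et~al., 2025]{MOHAMMADI}
Mohammadi, R., Schoonhoven, M., Vogels, L., and Birbil, \c{S}.~\.{I}. (2025).
\newblock Scalable {B}ayesian structure learning for {G}aussian graphical models using marginal pseudo-likelihood.
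\newblock {\em Bayesian Analysis}. arXiv:2307.00127.

\bibitem[Nishii, 1984]{NISHII}
Nishii, R. (1984).
\newblock Asymptotic properties of criteria for selection of variables in multiple regression.
\newblock {\em The Annals of Statistics}, 12(2):758--765.

\bibitem[O'Hagan, 1995]{OHAGAN}
O'Hagan, A. (1995).
\newblock Fractional {B}ayes factors for model comparison.
\newblock {\em Journal of the Royal Statistical Society, Series B}, 57(1):99--138.

\bibitem[Pensar et~al., 2017]{PENSAR}
Pensar, J., Nyman, H., Niiranen, J., and Corander, J. (2017).
\newblock Marginal pseudo-likelihood learning of discrete {M}arkov network structures.
\newblock {\em Bayesian Analysis}, 12(4):1195--1215.

\bibitem[Reale et~al., 2026]{REALE}
Reale, M., Lin, A., Tunnicliffe~Wilson, G., Price, C., and Robertson, B. (2026).
\newblock Graphical identification of structural vector autoregressions through lag exclusions: consistency and reliability.
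\newblock {\em arXiv:2611.40799}.

\bibitem[Wang and Leng, 2007]{WANG}
Wang, H. and Leng, C. (2007).
\newblock Unified {LASSO} estimation by least squares approximation.
\newblock {\em Journal of the American Statistical Association}, 102(479):1039--1048.

\bibitem[Wendel, 1948]{WENDEL}
Wendel, J.~G. (1948).
\newblock Note on the gamma function.
\newblock {\em The American Mathematical Monthly}, 55(9):563--564.

\bibitem[Whittaker, 1990]{WHITTAKER}
Whittaker, J. (1990).
\newblock {\em Graphical Models in Applied Multivariate Statistics}.
\newblock John Wiley \& Sons.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}
\section{Appendix: Proofs of the Lemmas}

\subsection{Form of the Score (Lemma 1)}
Let $F=A\cup\{j\}$ and $k=|A|$. Two blocks of the equation $\bm{K}\bm{C}=\bm{I}$ are
$$
\bm{K}_F\bm{C}_F+\bm{K}_{FB}\bm{C}_{BF}=\bm{I}
\qquad\text{and}\qquad
\bm{K}_{BF}\bm{C}_F+\bm{K}_B\bm{C}_{BF}=\bm{0}.
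$$
Eliminating $\bm{C}_{BF}$ gives $n(\bm{S}_F)^{-1}=(\bm{C}_F)^{-1}=\bm{K}_F-\bm{K}_{FB}(\bm{K}_B)^{-1}\bm{K}_{BF}$, where the last term is absent if $B$ is empty. By Cramer's rule, the $(j,j)$ entry of this identity is
\begin{equation}\label{determinants}
n\,|\bm{S}_A|/|\bm{S}_F|=K_{jj}(1-q_A).
\end{equation}
The left side is positive, so $q_A<1$. Also $q_A\ge0$, because $\bm{K}$ is positive definite.

Next we need the standard estimate
\begin{equation}\label{gamma}
\log\Gamma\left(\tfrac{n+k}{2}\right)=\log\Gamma\left(\tfrac n2\right)+\tfrac k2\log n+O(1),
\end{equation}
for which we recall the argument of \citet{WENDEL}. Put $r(x)=\Gamma(x+\frac12)/\Gamma(x)$ for $x>0$. The Cauchy--Schwarz inequality in Euler's integral gives $\Gamma(x+\frac12)^2\le\Gamma(x)\Gamma(x+1)$, that is, $r(x)\le\sqrt{x}$. Then also $r(x)=x/r(x+\frac12)\ge x/\sqrt{x+1/2}$. So $\log r(\frac{n+i}{2})=\frac12\log n+O(1)$ for fixed $i\ge 0$, and summing over $0\le i<k$ yields (\ref{gamma}).

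Taking logarithms in (\ref{score}) and substituting (\ref{determinants}) and (\ref{gamma}) proves the lemma, with
$$
z_n=(n-1)\log(\pi n/K_{jj})-2\log\Gamma(n/2)+\log n .
$$

\subsection{Rate of Convergence (Lemma 2)}
Each entry of $\bm{C}$ is an average of $n$ independent and identically distributed variables with finite variance, whose mean is the corresponding entry of $\bm{\Sigma}^*$. Chebyshev's inequality gives $\bm{C}-\bm{\Sigma}^*=O_p(n^{-1/2})$. Matrix inversion is continuous at $\bm{\Sigma}^*$, so $\bm{K}\to\bm{\Omega}^*$ in probability. The lemma now follows from the identity
\begin{equation}\label{inverse}
\bm{K}-\bm{\Omega}^*=\bm{K}\,(\bm{\Sigma}^*-\bm{C})\,\bm{\Omega}^* .
\end{equation}

\end{document}
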